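\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{techlem}[theo]{Technical Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}[theo]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\pf}{\par\noindent{\it Proof:}\par}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\begin{document}
\title{Sharp lower bounds for large deviations of empirical correlation coefficients of log-concave samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $r_n$ be the Pearson coefficient of two independent, almost surely non-constant samples having the same log-concave law on $\R^n$. The observations within a sample may be dependent and differently distributed. For fixed $0<c<1$ we prove that
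$P(r_n\ge c)\ge(1-C\log^7 n/n)\,p_n(c)$, where $p_n(c)$ is the tail in the spherical case and $C$ depends only on $c$. The Sharp Large Deviations formula of Truong and Zani is therefore the asymptotic minimum over this class, constant included. The bound extends to Borell's $(-1/\beta)$-concave densities for each fixed $\beta>0$. It fails by a factor of order at least $n$ at the endpoint $\beta=0$.
\end{abstract}

\section{Introduction}
The empirical Pearson coefficient of two non-constant samples $\bX=(X_1,\dots,X_n)$ and $\bY=(Y_1,\dots,Y_n)$ is
\[
r_n=\frac{\sum_{i=1}^n(X_i-\bar X_n)(Y_i-\bar Y_n)}{\sqrt{\sum_{i=1}^n(X_i-\bar X_n)^2\sum_{i=1}^n(Y_i-\bar Y_n)^2}}\,,
\]
that is, the cosine of the angle between the centred samples. If the samples are independent and one of them is spherical, $r_n$ has density (see \cite{Muir}, Theorem 5.1.1)
\begin{equation}\label{dens}
f(s)=\frac{\Gamma(\frac{n-1}2)}{\sqrt\pi\,\Gamma(\frac{n-2}2)}(1-s^2)^{(n-4)/2},\qquad -1<s<1 .
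\end{equation}
Truong and Zani \cite{TZ} obtained Sharp Large Deviations (SLD) in this case. For fixed $0<c<1$ their result simplifies to\footnote{The coefficient of $\log(1+4\lambda_c^2)$ in Theorem 2.3 of \cite{TZ} should be $-1/4$, as in its proof. Formula \eqref{sld} also follows directly from \eqref{dens}.}
\begin{equation}\label{sld}
p_n(c):=\int_c^1f(s)\dd s=\frac{(1-c^2)^{(n-2)/2}}{c\sqrt{2\pi n}}\,(1+o(1)).
\end{equation}

We ask whether another law, common to the two independent samples, can make a large correlation less likely than in \eqref{sld}. With no restriction on the law, it can. The uniform law on a set of $M$ centred samples with pairwise correlations below $c$ gives $P(r_n\ge c)=1/M$. The spherical codes of Jenssen, Joos and Perkins \cite{JJP} provide such sets with $M$ of order $n/p_n(c)$.

Our main result is that log-concavity excludes a gain even by a constant factor. With the infimum taken over the log-concave laws of almost surely non-constant samples, we prove for $n\ge4$ that
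\begin{equation}\label{main0}
\Big(1-C(c)\frac{\log^7n}{n}\Big)p_n(c)\ \le\ \inf P(r_n\ge c)\ <\ p_n(c).
\end{equation}
Nothing is assumed on the mean, the covariance or the symmetries of the law. We also find the exact point of Borell's scale of concavity \cite{Borell} at which the lower bound stops being true.

For Gaussian time series, the effect of serial dependence on $r_n$ has a long history going back to Yule \cite{Yule}; see \cite{EH} for recent results. The closest extremal result we know is due to Zou, Chen, \"Ozg\"ur and Wang \cite{ZCOW}. They show that every non-degenerate law on $\R$ with finite variance has a coupling with itself with correlation at least $c$ and mutual information at most $-\frac12\log(1-c^2)$. By a change of measure, this gives $P(r_n\ge c)\ge e^{-o(n)}p_n(c)$ for i.i.d.\ observations from such a law, log-concave or not. That bound concerns the exponential rate only, and it relies on the independence of the observations.

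For general random vectors, the known comparisons with the sphere concern moments rather than tails. They come from the positive definiteness argument of Welch \cite{Welch} and Sidelnikov \cite{Sid}, which we also use. Lata\l a and Nayar \cite{LN} applied a related argument to weak and strong moments and to log-concave measures. The use of log-concavity to compare a tail with a Laplace transform is also a known idea, see Brazitikos and Chasapis \cite{BC}.

As in \cite{TZ}, we tilt the law of $r_n$ with the parameter $c/(1-c^2)$. Since no density is available, we expand in spherical harmonics, as in the linear programming method for codes \cite{DGS}. Near $c$, the harmonics of low degree can only increase the tail. Log-concavity then enters twice. It first shows that, if the tail is not much larger than $p_n(c)$, the harmonics of high degree are negligible once $r_n$ is smoothed at scale $\log n/n$. It then allows us to remove the smoothing.

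Sections \ref{sectlc} and \ref{sectconv} contain the results for log-concave laws and for Borell's classes, and the postponed proofs are in Section \ref{proofs}. Section \ref{further} gives the strict inequality in \eqref{main0} and a consequence for Bahadur slopes. The estimates on Gegenbauer polynomials are collected in an Appendix.

\section{Log-concave distribution}\label{sectlc}
Let $n\ge4$ and $d=n-1$. We identify the hyperplane of centred samples with $\R^d$, and denote by $\mu$ the law of $(X_i-\bar X_n)_i$. Every law on $\R^d$ arises in this way. For $x,y\neq0$ we write $\hat x=x/|x|$ and $r(x,y)=\langle\hat x,\hat y\rangle$.

\begin{assum}\label{assumlc}
$\bX$ and $\bY$ are independent, have the same law, and are almost surely non-constant. Moreover $\mu=\mu_1+\dots+\mu_N$, where the $\mu_i$ are finite log-concave measures.
\end{assum}
The last condition holds with $N=1$ when $\bX$ is log-concave. Mixtures will be needed in Section \ref{sectconv}.

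\subsection{Lower bound for $r_n$}
Fix $0<c<1$ and put $p=p_n(c)$ and $\lambda=c/(1-c^2)$. The letters $C$ and $\kappa$ denote large and small positive constants which may change from line to line. Unless otherwise stated, they depend only on $c$ and on the integer $m$ of Theorem \ref{main}.

Let $G_k$ be the orthogonal polynomials for the weight $f$, normalized by $G_k(1)=1$. Let $h_k\le d^k$ be the dimension of the space of spherical harmonics of degree $k$ in $\R^d$. The kernels $Z_k(x,y)=h_kG_k(r(x,y))$ are positive semidefinite and bounded by $h_k$. For $z\in\mathbb C$,
\begin{equation}\label{expansion}
e^{z\,r(x,y)}=\sum_{k\ge0}a_k(z)Z_k(x,y),\qquad a_k(z)=\int_{-1}^1e^{zs}G_k(s)f(s)\dd s ,
\end{equation}
and each $a_k$ is a power series with nonnegative coefficients (see the Appendix). We set
\[
b_k=h_k\,\E\,G_k(r_n)\ge0 .
\]
Thus $b_0=1$, $b_1=d\,\E r_n$ and $b_2=\frac{d+2}2(d\,\E r_n^2-1)$. In the spherical case $b_k=0$ for all $k\ge1$.

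To keep track of the components, we regard $\mu$ as a measure on $N$ disjoint copies of $\R^d$, the $i$-th copy carrying $\mu_i$. Given a measurable set $A$, we define for a kernel $H$
\[
\|H\|=\sup_{|b|\le1}\int_A\Big|\int_AH(x,y)\,b(y)\dd\mu(y)\Big|\dd\mu(x),
\]
the supremum being over complex measurable functions. The following proposition says that a small tail bounds every term of \eqref{expansion}, for $z$ slightly below $\lambda d$.

\begin{prop}\label{proplap}
Suppose that Assumption \ref{assumlc} holds and that the $\mu_i$ have densities. Let $B\ge\log(Nd^2)$ satisfy $B^7\le\kappa d$, and suppose that $P(r_n\ge c)\le e^Bp$. There are a constant $C_1=C_1(c)\ge1$ and a set $A$ with $\mu(A^c)\le e^{-B}$ such that:
\begin{itemize}
\item on the part of $A$ in each component, $\log|x|$ stays in an interval of length $6B$;
\item with $\eta=C_1\sqrt{B/d}$ and $z_1=(\lambda-\eta)d$,
\begin{equation}\label{key}
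\|Z_k\|\,a_k(z_1)\le e^{CB}a_0(z_1)\qquad\text{for all }k\ge0 .
\end{equation}
\end{itemize}
\end{prop}
This is proved in Section \ref{proofs}. Our main result is the following.

\begin{theo}\label{main}
For $0<c<1$ and an integer $m\ge0$, there is $C=C(c,m)$ such that, under Assumption \ref{assumlc},
\begin{equation}\label{maineq}
P(r_n\ge c)\ \ge\ \Big(1-C\,\frac{\log^7(nN)}{n}\Big)\,p_n(c)\,\Big(1+\sum_{k=1}^mc^kb_k\Big).
\end{equation}
\end{theo}
\pf
Convolve the $\mu_i$ with a Gaussian law whose variance tends to $0$. The law of $r_n$ converges weakly, so the $b_k$ converge. Since $[c,1]$ is closed, \eqref{maineq} passes to the limit. We may therefore assume that each $\mu_i$ has a log-concave density $f_i$.

Put $B=\log(Nd^{m+2})$. We may assume that $B^7/d$ is less than any prescribed constant, since otherwise \eqref{maineq} is trivial for $C$ large. In particular $d$ is large. Since $\sum_{k\le m}b_k\le e^B$, we may also assume that $P(r_n\ge c)\le e^Bp$. Let $A$ be given by Proposition \ref{proplap}.

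We first express the tail through values of log-concave functions. For $x\in A$, $1\le i\le N$ and $R>0$, put
\[
T(x,y)=d\Big(\frac{\langle\hat x,y\rangle}R-c\Big),\qquad \chi(t)=e^{\lambda t-t^2/(2d)},
\]
\[
\psi(t)=\chi(t)\,\frac Rd\int_{\{y:\ T(x,y)=t,\ |y|\le R\}}f_i\,,
\]
where the integral is for Lebesgue measure on the hyperplane. So $\psi/\chi$ is the density of $T(x,\cdot)$ under $\mu_i$ restricted to the ball of radius $R$. By Pr\'ekopa's theorem \cite{Prek}, $\psi$ is log-concave. For a quantity $F$ depending on $(x,i,R)$, write
\[
\cI[F]=c\,d\sum_{i=1}^N\int_0^\infty\!\!\int_AF\dd\mu(x)\frac{\dd R}R .
\]
As $R$ varies, the discs $\{\langle\hat x,y\rangle=cR,\ |y|\le R\}$ are the parallel sections of the cone $\{y:r(x,y)\ge c\}$. Hence
\begin{equation}\label{cone}
P(r_n\ge c)\ \ge\ \int_A\mu\{y:r(x,y)\ge c\}\dd\mu(x)=\cI[\psi(0)] .
\end{equation}
The next two lemmas are proved in Section \ref{proofs}. The first bounds $\psi(0)$ from below using only a minorant of a smoothed version of $\psi$.

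\begin{lem}\label{lem1d}
Let $\psi$ be a log-concave function on $\R$ and $\varphi$ an even probability density supported in $[-\ell,\ell]$. Let $g$ be continuous with $0\le g\le\psi*\varphi$. Let $q\ge2$ be an integer, let $w\ge q^2\ell$, and let $\varepsilon$ be the uniform distance on $[-w,w]$ from $g$ to the real polynomials of degree at most $q$. Then, with an absolute constant $C$,
\[
\psi(0)\ \ge\ g(0)-C\,\frac{q^4\ell^2}{w^2}\cdot\frac1{2w}\int_{-w}^wg(t)\dd t-C\varepsilon .
\]
\end{lem}

We take $w=\sqrt{d/B}$ and $\xi_0=1-w/d$. Let $S=S_{i,R}$ be the set of $y\in A$ in the $i$-th component such that $\xi_0R\le|y|\le R$. The function
\[
g(t)=\int_S\chi(T(x,y))\,\varphi(t-T(x,y))\dd\mu(y)
\]
satisfies $0\le g\le\psi*\varphi$. Like $\psi$, both $g$ and $\varepsilon$ depend on $(x,i,R)$. Put $b_k^A=\iint_{A\times A}Z_k\dd\mu\dd\mu\ge0$.

\begin{lem}\label{lemsmooth}
One can choose $q,\ell\le CB$ with $q\ge2$, a continuous $\varphi$ as above, and $D\ge B$, with the following properties. For $k\le D$, the polynomial $G_k$ is positive and nondecreasing on $[c,1]$. With
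\[
\Sigma=\sum_{k\le D}b_k^A\int_c^{c/\xi_0}G_k(s)f(s)\dd s ,
\]
we have, for $|t|\le w$,
\[
\cI[\varepsilon]\le e^{-B}p,\qquad
\cI[g(0)]\ge\Big(1-\frac{CB^2}d\Big)\Sigma-e^{-B}p,\qquad
\cI[g(t)]\le C\Sigma+e^{-B}p .
\]
\end{lem}

Since $q^4\ell^2/w^2\le CB^7/d\le1$, the two lemmas and \eqref{cone} give
\begin{equation}\label{almost}
P(r_n\ge c)\ \ge\ (1-CB^7/d)\,\Sigma-Ce^{-B}p .
\end{equation}
On $[c,1)$ we have $-f'/f\ge(d-3)\lambda$, so that $p_n(c/\xi_0)\le e^{-\kappa w}p\le p/d$. All the terms of $\Sigma$ are nonnegative and $m\le D$. Therefore
\[
\Sigma\ge(1-1/d)\,p\sum_{k\le m}b_k^A\,G_k(c).
\]
For $k\le m$ we have $|b_k^A-b_k|\le2e^{-B}h_k\le2/d^2$, and $G_k(c)=c^k+O(1/d)$ by Technical Lemma \ref{tech}(iii). Inserting these estimates in \eqref{almost} gives \eqref{maineq}.
\qed

\subsection{Known expectation}
Theorem \ref{main} is a statement about the angle between two independent vectors of law $\mu$ in $\R^d$. It can thus be applied in $\R^n$ to the second coefficient of \cite{TZ}, namely $\tilde r_n=r(\bX-\E\bX,\bY-\E\bY)$.

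\begin{cor}
If $\bX$ and $\bY$ are independent with the same log-concave law, not a point mass, then for $0<c<1$,
\[
P(\tilde r_n\ge c)\ge\Big(1-C(c)\frac{\log^7n}n\Big)\,p_{n+1}(c).
\]
\end{cor}

\begin{rem}\rm
In geometric terms, fix an acute angle $\theta$ and choose two independent uniform points in a convex body of $\R^d$. As $d\to\infty$, the centred ball minimizes, up to a factor $1+o(1)$, the probability that these points make an angle at most $\theta$ at the origin.
\end{rem}

\section{Convex measures}\label{sectconv}
\begin{assum}\label{assumconv}
$\bX$ and $\bY$ are independent with the same law, and $\mu$ has a density proportional to $V^{-(d+\beta)}$, where $\beta\ge0$ and $V:\R^d\to(0,+\infty]$ is convex.
\end{assum}
These are the absolutely continuous $(-1/\beta)$-concave laws of Borell \cite{Borell}. The classes grow as $\beta$ decreases, and $\beta=0$ gives his convex measures. The class with parameter $\beta>0$ contains all log-concave densities, as well as heavy-tailed laws such as the multivariate Student laws with $\beta$ degrees of freedom.

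\begin{theo}\label{theoconv}
Let $0<c<1$.
\begin{itemize}
\item[(i)] For $\beta>0$ there is $C=C(c,\beta)$ such that, under Assumption \ref{assumconv},
\[
P(r_n\ge c)\ge\Big(1-C\,\frac{\log^7n}n\Big)\,p_n(c).
\]
\item[(ii)] For every large $n$ there is a compactly supported law satisfying Assumption \ref{assumconv} with $\beta=0$ for which
\[
P(r_n\ge c)\le\frac{C(c)}n\,p_n(c).
\]
\end{itemize}
\end{theo}
The proof is given in Section \ref{proofconv}.

\section{Proofs}\label{proofs}
Let $L(\tau)=\max_{|s|<1}\{\tau s+\frac12\log(1-s^2)\}$ be the limiting log-Laplace transform of \cite{TZ}. It satisfies $L'(\tau)=(\sqrt{1+4\tau^2}-1)/(2\tau)$, $L'(\lambda)=c$ and $0<L''\le1$. Put
\[
J(\tau)=L(\tau)-c\tau-\tfrac12\log(1-c^2).
\]
Then $0\le J(\tau)\le(\tau-\lambda)^2/2$, and $J(\tau)\ge\kappa(\tau-\lambda)^2$ on $[0,\lambda]$. We also use $f(c)\asymp pd$. In Sections \ref{pfprop} and \ref{pfsmooth}, items (i)--(v) and the constants $\delta$, $\gamma$, $\theta_0$, $K=\lfloor\delta d\rfloor$ are those of Technical Lemma \ref{tech}.

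\subsection{Proof of Proposition \ref{proplap}}\label{pfprop}
We start by restricting the radii. A real log-concave variable $W$ with $\E W^2=1$ satisfies $P(|W|\le t)\le2\sqrt t$ for $0<t\le1/4$. Indeed, let $\sigma$ be its standard deviation. If $\sigma\ge\sqrt t$, use that its density is at most $1/\sigma$ (\cite{LV}, Lemma 5.5). If $\sigma<\sqrt t$, then $|W|\le t$ implies $|W-\E W|\ge1/2$, and Chebyshev's inequality applies.

Let $m_i^2$ be the mean of $|x|^2$ under the normalized measure $\mu_i$. Some coordinate has second moment at least $m_i^2/d$. So, by discarding a set of $\mu$-measure at most $3e^{-2B}$, we can assume that $e^{-4B}m_i/\sqrt d\le|x|\le e^Bm_i$ on the $i$-th component. This gives the first property. We also discard the $x$ such that $\mu\{y:r(x,y)\ge c\}>e^{3B}p$. By Markov's inequality they have measure at most $e^{-2B}$.

Let $x$ be a remaining point, in the $i$-th component. Take $R\in\{e^{j/d}:j\in\mathbb Z\}$ with $Re^{-1/d}<|x|\le R$, and set
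\[
F_x(s)=\mu_i\{y:\ |y|\le R,\ \langle\hat x,y\rangle\ge sR\}.
\]
This function is continuous, nonincreasing, log-concave and at most $1$, and $F_x(c)\le e^{3B}p$. As $-\log F_x$ is the supremum of its affine minorants, there is a finite $\zeta\ge0$ such that
\[
F_x(s)\le2e^{3B}p\,e^{-\zeta(s-c)}\qquad\text{for all }s .
\]
Fix an integer $\Lambda>\lambda$ with $L(\Lambda)\ge c\Lambda$, which exists because $L'(\tau)\to1$. Put $\pi_z=p$ for $z<\Lambda d$, and $\pi_{\Lambda d}=1$. The integer $z=\min(\lfloor\zeta\rfloor,\Lambda d)$ satisfies
\begin{equation}\label{slope}
\sup_{|s|\le1}e^{z(s-c)}F_x(s)\le e^{5B}\pi_z .
\end{equation}
Here, when $z=\Lambda d$, we use $F_x\le1$ for $s\le c$. We attach to $x$ the least integer $z\in[0,\Lambda d]$ for which \eqref{slope} holds, and group the points into cells according to $(i,R,z)$. There are at most $e^{CB}$ cells.

If $x,y$ belong to the same cell $\Delta$, then $r(x,y)\le\langle\hat x,y\rangle/R+1/d$. Hence
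\[
\int_\Delta e^{z\,r(x,y)}\dd\mu(y)\le e^\Lambda\Big(e^{-z}F_x(-1)+z\int_{-1}^1e^{zs}F_x(s)\dd s\Big)\le e^{CB}\pi_ze^{cz}.
\]
For a bounded function $b$, define the seminorm $N_k(b)$ by
\[
N_k(b)^2=\iint Z_k(x,y)\,b(x)\overline{b(y)}\dd\mu(x)\dd\mu(y).
\]
Every term of \eqref{expansion} is positive semidefinite when $z\ge0$. So, for $|b|\le1$ supported in $\Delta$, item (i) gives
\begin{equation}\label{cell}
\frac{a_k(z)}{a_0(z)}N_k(b)^2\le\frac1{a_0(z)}\iint_{\Delta\times\Delta}e^{z\,r(x,y)}\dd\mu\dd\mu\le e^{CB}\,\frac{\pi_z}p\,e^{-dJ(z/d)} .
\end{equation}
For $k=0$ and $b={\bf 1}_\Delta$, the left side is $\mu(\Delta)^2$. If $z<z_1$, the right side is at most $e^{CB-\kappa C_1^2B}$. The constants so far do not depend on $C_1$. We can thus choose $C_1$ so that the cells with $z<z_1$ have total measure at most $e^{-2B}$. Let $A$ be the union of the other cells. Then $\mu(A^c)\le5e^{-2B}\le e^{-B}$.

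For every cell the right side of \eqref{cell} is at most $e^{CB}$. When $z=\Lambda d$, this follows from $L(\Lambda)\ge c\Lambda$ and \eqref{sld}. For the cells of $A$ we have $z_1\le z\le\Lambda d$, so (ii) yields $N_k(b)^2\le e^{CB}a_0(z_1)/a_k(z_1)$. By the triangle inequality over the cells, the same bound holds, with another $C$, for all $|b|\le1$ supported in $A$. The Cauchy--Schwarz inequality for the kernel $Z_k$ now gives \eqref{key}.
\qed

\subsection{Proof of Lemma \ref{lem1d}}
Put $b=g(0)$ and $a=\min\{g(-2\ell),g(0),g(2\ell)\}$. We claim that
\begin{equation}\label{three}
\psi(0)\ge b-4(\sqrt b-\sqrt a)^2 .
\end{equation}
This is clear if $a=0$ or if $\psi(0)\ge b$. Otherwise $\psi$ takes positive values on both sides of $0$, so $\psi(t)\le\psi(0)e^{\tau t}$ for some $\tau\in\R$ and all $t$. Let $v=e^{-|\tau|\ell}$. Evaluating $\psi*\varphi$ at the appropriate one of $\pm2\ell$, and then at $0$, gives
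\[
a\le\psi(0)v\le bv,\qquad b\le\psi(0)\cosh(\tau\ell).
\]
Therefore
\[
\psi(0)\ge b\,\frac{2v}{1+v^2}\ge b-b(1-v)^2\ge b-\frac{(b-a)^2}b ,
\]
and \eqref{three} follows.

Choose a polynomial $Q$ of degree at most $q$ with $g\le Q\le g+2\varepsilon$ on $[-w,w]$, and let $Q^*$ be its maximum there. Expand $Q\ge0$ in Legendre polynomials, which are bounded by $1$. Since $\sum_{j\le q}(2j+1)=(q+1)^2$,
\[
Q^*\le(q+1)^2\Big(\frac1{2w}\int_{-w}^wg(t)\dd t+2\varepsilon\Big).
\]
The Bernstein--Szeg\H o inequality (\cite{BE}, Theorem 5.1.3) states that $U'^2+q^2U^2\le q^2\|U\|_\infty^2$ for real trigonometric polynomials $U$ of degree at most $q$. Apply it to $U(\alpha)=Q(w\sin\alpha)-Q^*/2$. It shows that $\sqrt{Q(w\sin\alpha)}$ is Lipschitz in $\alpha$ with constant $q\sqrt{Q^*}/2$. As $\arcsin(2\ell/w)\le\pi\ell/w$, we get
\[
\sqrt b-\sqrt a\le\frac{2q\ell}w\sqrt{Q^*}+\sqrt{2\varepsilon}.
\]
Inserting the last two bounds in \eqref{three} and using $q^2\ell\le w$ proves the lemma.
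\qed

\subsection{Proof of Lemma \ref{lemsmooth}}\label{pfsmooth}
\paragraph{Step 1: consequences of \eqref{key}.}
By (i), the right side of \eqref{key} is at most $e^{CB}pe^{cz_1}$. For $(\lambda-\theta_0)d\le z\le z_1$, items (ii) and (v) then give
\begin{align}
\|Z_k\|\,a_k(z)&\le e^{CB}a_0(z) &&(k\ge0),\label{allk}\\
\|Z_k\|\,a_k(z)&\le e^{CB}p\,e^{cz}\,e^{-\gamma k(z_1-z)/d} &&(k>K).\label{highk}
\end{align}
Now let $k\le K$ and $0\le t\le(1-c)/2$. By (iv), (iii) and Taylor's formula for $\log f$,
\[
2a_k(z_1)\ge\int_{c+t}^{c+t+1/d}e^{z_1s}G_k(s)f(s)\dd s\ge\kappa\,p\,e^{cz_1}G_k(c)\exp\Big(\frac{kt}2-\eta td-Ct^2d\Big).
\]
Use $\eta t\le\eta^2+t^2$, and take for $t$ a small constant multiple of $k/d$. This gives
\begin{equation}\label{lowk}
\|Z_k\|\,G_k(c)\le e^{CB-\kappa k^2/d}\qquad(k\le K).
\end{equation}

\paragraph{Step 2: the high degrees at low frequencies.}
Fix $(i,R)$ and put $\xi(y)=|y|/R$, so that $T(x,y)=d(\xi(y)r(x,y)-c)$. For a continuous function $\Phi$ on $\R$, define
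\[
\Phi_k(\xi)=\int_{-1}^1\Phi\big(d(\xi s-c)\big)G_k(s)f(s)\dd s ,
\]
\[
\cR[\Phi](x,y)={\bf 1}_S(y)\Big(\Phi(T(x,y))-\sum_{k\le K}\Phi_k(\xi(y))\,Z_k(x,y)\Big).
\]
The map $\cR$ is linear. We shall use repeatedly that multiplying a kernel by a function of $y$ multiplies its norm by at most the supremum of the modulus of that function.

Let $e_{\theta,v}(T)=e^{(\lambda-\theta+\mathrm iv)T}$, with $2\eta\le\theta\le\theta_0/2$ and $v\in\R$. Put $z=(\lambda-\theta+\mathrm iv)d$ and $z_0=(\lambda-\theta)d$. For $\xi\in[\xi_0,1]$ we have $|e^{z\xi r}|\le1+e^{z_0r}$. By (iv), we also have $|a_k(\xi z)|\le2a_k(\xi z_0)\le2a_k(z_0)$ for $k\le K$. Together with \eqref{expansion}, \eqref{allk}, \eqref{highk}, (i) and $a_0\ge1$, this gives for every $v$
\begin{equation}\label{crude}
\|\cR[e_{\theta,v}]\|\le e^{-cz_0}\Big(1+3\sum_{k\ge0}a_k(z_0)\|Z_k\|\Big)\le p\,e^{CB+\theta^2d/2}.
\end{equation}

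For small $v$ we can do better. Let $\omega=\gamma\delta/4$, and fix a constant $\theta$ with $0<\theta<\min(\theta_0/2,\omega,\lambda\omega/8)$. We may assume $\eta\le\theta/4$. If $v^2\le\lambda\omega\theta$, then
\[
z_0\le|z|\le z_0+\omega\theta d\le z_1-\theta d/2 .
\]
By \eqref{expansion}, $\cR[e_{\theta,v}]=e^{-cz}{\bf 1}_S\sum_{k>K}a_k(\xi z)Z_k$, and $|a_k(\xi z)|\le a_k(|z|)$. So \eqref{highk} yields
\begin{equation}\label{fine}
\|\cR[e_{\theta,v}]\|\le p\,e^{CB+\omega\theta d}\sum_{k>K}e^{-\gamma k\theta/2}\le p\,e^{CB-\omega\theta d}\qquad(v^2\le\lambda\omega\theta).
\end{equation}

For all real $u$ and $\theta$ we have the Gaussian integral
\begin{equation}\label{gaussint}
\chi(T)e^{\mathrm iuT}=\sqrt{\frac d{2\pi}}\int_\R e_{\theta,v}(T)\,e^{d(\theta-\mathrm i(v-u))^2/2}\dd v .
\end{equation}
The last exponential has modulus $e^{\theta^2d/2-(v-u)^2d/2}$. With the fixed $\theta$ above, put $u_*=\frac12\sqrt{\lambda\omega\theta}$. For $|u|\le u_*$, apply \eqref{fine} where $|v-u|\le u_*$ and \eqref{crude} elsewhere. This gives
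\begin{equation}\label{smallu}
\|\cR[\chi e^{\mathrm iu\,\cdot}]\|\le p\,e^{CB}\big(e^{(\theta^2/2-\omega\theta)d}+2e^{(\theta^2-\lambda\omega\theta/8)d}\big)\le p\,e^{-\kappa d}\qquad(|u|\le u_*).
\end{equation}
Using \eqref{gaussint} and \eqref{crude} with $2\eta$ in place of $\theta$, we also get
\begin{equation}\label{allu}
\|\cR[\chi e^{\mathrm iu\,\cdot}]\|\le p\,e^{CB}\qquad(u\in\R).
\end{equation}

\paragraph{Step 3: choice of $\varphi$.}
Let $q=\lceil C_2B\rceil$, where $C_2\ge1$ will be fixed at the end. In the error terms $e^{CB-q}$ below, $C$ does not depend on $C_2$. Let $\varphi$ be the $q$-fold convolution of the uniform density on $[-e/u_*,e/u_*]$, and let $\ell=eq/u_*$. As $B^7/d$ is small, we have $\ell\le w$ and $q\le\kappa d$. Moreover
\[
|\hat\varphi(u)|\le\min\Big\{1,\Big(\frac{u_*}{e|u|}\Big)^q\Big\}.
\]
Fourier inversion gives $\chi(T)\varphi(t-T)=\frac1{2\pi}\int\hat\varphi(u)e^{-\mathrm iut}\chi(T)e^{\mathrm iuT}\dd u$. For this function of $T$, a change of variable gives $\Phi_k(\xi)=(\varphi*U_{k,\xi})(t)$, where
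\[
U_{k,\xi}(T)=\frac{\chi(T)}{\xi d}\,(G_kf)\Big(\frac{c+T/d}\xi\Big).
\]
Set
\[
g_0(t)=\sum_{k\le K}\int_SZ_k(x,y)\,(\varphi*U_{k,\xi(y)})(t)\dd\mu(y).
\]
By \eqref{smallu} and \eqref{allu},
\begin{equation}\label{gg0}
\int_A\sup_{|t|\le w}|g(t)-g_0(t)|\dd\mu(x)\le\frac1{2\pi}\int_\R|\hat\varphi(u)|\,\|\cR[\chi e^{\mathrm iu\,\cdot}]\|\dd u\le p\,e^{CB-q}.
\end{equation}

\paragraph{Step 4: polynomial approximation.}
Let $\xi\in[\xi_0,1]$, let $T\in\mathbb C$ with $|T|\le3\sqrt d$, and put $s=(c+T/d)/\xi$. Then
\begin{equation}\label{logder}
\frac{\partial}{\partial T}\log\big(\chi(T)f(s)\big)=\lambda-\frac Td-\frac{d-3}{\xi d}\,\frac s{1-s^2}=O\Big(\frac{|T|+w}d\Big).
\end{equation}
Hence $|\chi(T)f(s)|\le Cf(c/\xi)\le Cpd$. By (iii), for $k\le K$ the function $\varphi*U_{k,\xi}$ extends holomorphically to $|t|\le2\sqrt d$, where it is bounded by
\[
u_k:=Cp\,G_k(c)\,e^{Ck/\sqrt d}.
\]
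By \eqref{lowk}, there is a constant $0<\kappa_1\le1$ such that
\begin{equation}\label{uk}
\|Z_k\|\,u_k\le p\,e^{CB-\kappa_1k^2/d}\qquad(k\le K).
\end{equation}
Apply Cauchy's estimate to each $\varphi*U_{k,\xi}$. It follows that the $j$-th Taylor coefficient of $g_0$, as a function of $x$, has norm in $L^1(A,\mu)$ at most
\[
(2\sqrt d)^{-j}\sum_{k\le K}\|Z_k\|u_k\le(2\sqrt d)^{-j}p\,e^{CB}.
\]
We have $w/(2\sqrt d)\le1/e$. Truncating the Taylor series at degree $q$ and using \eqref{gg0}, we get $\int_A\varepsilon\dd\mu\le pe^{CB-q}$.

By the first property of $A$, the pairs $(i,R)$ with $S_{i,R}\neq\emptyset$ have total $\mathrm dR/R$-measure at most $N(6B+1)$. For the other pairs $g=0$. Therefore $\cI[\varepsilon]\le pe^{CB-q}$.

\paragraph{Step 5: the low degrees.}
We now integrate $g_0$ in $(x,i,R)$. For fixed $y$, the substitution $\xi=|y|/R$ turns $\mathrm dR/R$ into $\mathrm d\xi/\xi$ on $[\xi_0,1]$, which no longer involves $y$. Put $D=\sqrt{qd/\kappa_1}$, so that $B\le D\le K$. As $0\le b_k^A\le\|Z_k\|$, the terms with $k>D$ are bounded by \eqref{uk}. With \eqref{gg0} we obtain, for $|t|\le w$,
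\begin{equation}\label{averaged}
\Big|\cI[g(t)]-\sum_{k\le D}b_k^A\;c\,d\int_{\xi_0}^1(\varphi*U_{k,\xi})(t)\frac{\dd\xi}\xi\Big|\le p\,e^{CB-q}.
\end{equation}
Fix $C_2$ so that this error and the bound on $\cI[\varepsilon]$ are at most $e^{-B}p$.

For $k\le D$ and real $|T|\le2w$, item (iii) and the formula in \eqref{logder} show that $U_{k,\xi}>0$ and
\[
|(\log U_{k,\xi})'|\le C\,\frac{w+D}d\le\frac Cw,\qquad|(\log U_{k,\xi})''|\le\frac Cd .
\]
The first bound gives $(\varphi*U_{k,\xi})(t)\le CU_{k,\xi}(0)$ for $|t|\le w$. Since $\varphi$ is even, the second bound and Jensen's inequality give $(\varphi*U_{k,\xi})(0)\ge e^{-C\ell^2/d}U_{k,\xi}(0)$. Finally,
\[
c\,d\int_{\xi_0}^1U_{k,\xi}(0)\frac{\dd\xi}\xi=\int_c^{c/\xi_0}G_k(s)f(s)\dd s .
\]
As the $b_k^A$ are nonnegative, the bounds on $\cI[g(0)]$ and $\cI[g(t)]$ follow from \eqref{averaged}. The statement on $G_k$ is contained in (iii).
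\qed

\subsection{Proof of Theorem \ref{theoconv}}\label{proofconv}
\paragraph{The case $\beta>0$.}
We show that almost all of $\mu$ is a mixture of polynomially many uniform laws on convex sets. Let $\alpha=d+\beta$, $\phi=V^{-\alpha}$, $\cK_t=\{V\le t\}$ and $v=\inf V$. If $V(x_0)<t\le t'$, convexity gives
\[
\cK_{t'}-x_0\subset\frac{t'-V(x_0)}{t-V(x_0)}\,(\cK_t-x_0).
\]
So $|\cK_t|/(t-v)^d$ is nonincreasing in $t>v$, where $|\cdot|$ denotes volume. Since $\int\phi=\alpha\int_v^\infty t^{-\alpha-1}|\cK_t|\dd t$ is finite and positive, this forces $v>0$. We normalize $v=1$.

For $t\ge d$ we now have $|\cK_t|\le4(t/d)^d|\cK_d|$, while $\int\phi\ge d^{-\alpha}|\cK_d|$. Thus for $t_*\ge d$,
\[
\int\min(\phi,t_*^{-\alpha})=\alpha\int_{t_*}^\infty t^{-\alpha-1}|\cK_t|\dd t\le\frac{4\alpha}\beta\Big(\frac d{t_*}\Big)^\beta\int\phi .
\]
With $t_*=d^{C(\beta)}$, this is at most $\frac1d\int\phi$. Put $N=\lceil\alpha d\log t_*\rceil$, $y_j=e^{-j/d}$ and
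\[
\phi_1=\sum_{j=0}^{N-1}(y_j-y_{j+1})\,{\bf 1}_{\{\phi\ge y_j\}} .
\]
Then $\phi\ge\phi_1\ge e^{-1/d}\phi-\min(\phi,y_N)$, and so $\int\phi_1\ge(1-2/d)\int\phi$. Hence $\mu\ge(1-2/d)\mu'$, where $\mu'$ is a mixture of at most $N$ log-concave laws and $\log N\le C(\beta)\log d$. Theorem \ref{main} for $\mu'$, with $m=0$, proves (i).

\paragraph{The case $\beta=0$.}
Theorem 2 of \cite{JJP} states that, for a fixed acute angle and in large dimension, there are spherical codes whose size is at least a constant times the dimension divided by the normalized area of a cap of that angular radius. Applied in $\R^{d-1}$, it gives unit vectors $v_1,\dots,v_M$ with pairwise inner products at most $c$ and, by \eqref{sld}, with $M\ge\kappa n/p$.

To make the inequalities strict, put $\epsilon_j=(c/3)^j$ and $x_j=\big((1-\epsilon_j^2)^{1/2}v_j,\ \epsilon_j\big)\in\R^d$. For $j<l$,
\begin{equation}\label{code}
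\langle x_j,x_l\rangle\le c-\frac{c\epsilon_j^2}2+\frac{c\epsilon_j^2}3<c .
\end{equation}
Choose thin circular cones around the $x_j$ such that $r<c$ between any two distinct cones. Truncate the $j$-th cone and translate it slightly. This produces a convex body with $0$ in its interior and with all but a fraction $1/M$ of its volume inside the cone. Let $\|\cdot\|_j$ be the gauge of this body.

The direction of a uniform point of the $j$-th body has density proportional to $\|u\|_j^{-d}$ on the unit sphere. Let $\nu$ be the average of these $M$ laws. Then
\[
(\nu\otimes\nu)\{r\ge c\}\le3/M .
\]
Dilating the bodies does not change $\nu$, so we can assume that $\|\cdot\|_{j+1}\ge2\|\cdot\|_j$. The density of $\nu$ is $\sum_jw_j\|u\|_j^{-d}$ for some weights $w_j>0$.

We now place the $M$ bodies at separate scales of a single convex function. For a large parameter $\Theta$, put $t_1=1$, $t_{j+1}=t_je^{\Theta w_j}$, and
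\[
V(x)=\max\Big\{1,\ \max_{j\le M}\big(\|x\|_j-t_j\big)\Big\}\quad\text{if }|x|\le t_{M+1},\qquad V(x)=+\infty\quad\text{otherwise}.
\]
Choose $H$, independent of $\Theta$, with $2|x|/H\le\|x\|_j\le H|x|$ for all $j$. If $Ht_j\le|x|\le t_{j+1}/H$, then $V(x)=\|x\|_j-t_j$. Indeed this term is at least $\|x\|_j/2$, which dominates $1$ and the earlier terms, and the later terms are nonpositive. Also $V(x)\ge\max(1,|x|/H)$ everywhere. The remaining radii therefore contribute a bounded amount to the integral below. For fixed $d$, as $\Theta\to\infty$,
\[
\int_0^\infty V(tu)^{-d}\,t^{d-1}\dd t=\Theta\sum_{j\le M}w_j\|u\|_j^{-d}+O(1),
\]
uniformly in the unit vector $u$. Under the law with density proportional to $V^{-d}$, the direction thus converges to $\nu$ in total variation. For $\Theta$ large we get $P(r_n\ge c)\le4/M\le Cp/n$.
\qed

\section{Further results}\label{further}
\subsection{Comparison at a fixed sample size}
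The error term in Theorem \ref{main} cannot be removed, although we do not know its true order.

\begin{prop}\label{strict}
For every $n\ge4$ and $0<c<1$ there is a convex body in $\R^d$ whose uniform law $\mu$ gives $P(r_n\ge c)<p_n(c)$.
\end{prop}
\pf
The differential equation $((1-s^2)fG_k')'=-k(k+d-2)fG_k$ gives, for $k\ge1$,
\[
\int_c^1G_k(s)f(s)\dd s=\frac{(1-c^2)f(c)\,G_k'(c)}{k(k+d-2)} .
\]
The $G_k'$ are again Gegenbauer polynomials. Their zeros interlace and the largest one tends to $1$ (see \cite{Sz}). For the first $k$ such that the largest zero of $G_k'$ exceeds $c$, we thus have $G_k'(c)<0$.

Let $Y$ be a real spherical harmonic of this degree with mean square $1$. For small $\epsilon>0$, the body with radial function $(1+\epsilon Y)^{1/d}$ is convex, being $C^2$-close to the ball. The direction of a uniform point of this body has density $1+\epsilon Y$. By the Funk--Hecke formula,
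\[
P(r_n\ge c)=p+\epsilon^2\int_c^1G_k(s)f(s)\dd s<p .
\]
\qed

\begin{rem}\rm
The two samples must have the same law, since two Gaussian laws carried by orthogonal subspaces of $\R^d$ give $r_n=0$. Some bound on $N$ is also needed. Theorem \ref{main} gives the factor $1-o(1)$ when $\log N=o(n^{1/7})$. On the other hand, for large $n$, the uniform law on $N=\lceil2/p\rceil$ of the points in \eqref{code} gives $P(r_n\ge c)\le p/2$.
\end{rem}

\subsection{Correlation test and Bahadur slope}
Suppose that for each $n$ a null law $P_0$ is given which satisfies Assumption \ref{assumlc} with $N=1$. Put $\Pi_n(t)=P_0(r_n\ge t)$. Theorem \ref{main} says that, at a fixed threshold $c$, the usual $p$-value $p_n(c)$ is never asymptotically conservative. It can be asymptotically exact only under strong conditions.

\begin{prop}
\begin{itemize}
\item[(i)] If $\Pi_n(c)\sim p_n(c)$ for one $c\in(0,1)$, then $b_k\to0$ for every fixed $k\ge1$. In particular, under $P_0$, $\E r_n=o(1/n)$ and $\E r_n^2=1/(n-1)+o(1/n^2)$.
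\item[(ii)] Under any alternative for which $r_n\to\rho\in(0,1)$ almost surely,
\[
\limsup_{n\to\infty}-\frac2n\log\Pi_n(r_n)\le-\log(1-\rho^2)\qquad\text{a.s.}
\]
The bound is attained when $P_0$ is spherical.
\end{itemize}
\end{prop}
\pf
Item (i) follows from \eqref{maineq}, because the $b_k$ are nonnegative. For (ii), take $c\in(\rho,1)$. Almost surely, $\Pi_n(r_n)\ge\Pi_n(c)\ge p_n(c)/2$ for $n$ large. We conclude by \eqref{sld}, letting $c$ decrease to $\rho$. In the spherical case, \eqref{sld} with $c<\rho$ gives the reverse inequality.
\qed

\appendix
\section{Appendix: Gegenbauer polynomials}
The addition formula, which makes $Z_k$ positive semidefinite, the bound $|G_k|\le1$ on $[-1,1]$ and the Funk--Hecke formula can be found in \cite{DX}. Formula \eqref{expansion} is Gegenbauer's expansion (\cite{Wat}, Section 11.5), in which
\[
a_k(z)=\Gamma(d/2)\,(z/2)^{1-d/2}I_{k+d/2-1}(z)=\Gamma(d/2)\sum_{j\ge0}\frac{(z/2)^{k+2j}}{j!\,\Gamma(j+k+d/2)} .
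\]
It converges uniformly in $(x,y)$, since $\sum_kh_ka_k(|z|)=e^{|z|}$.

\begin{techlem}\label{tech}
There are $\delta,\gamma\in(0,1)$ and $\theta_0\in(0,\lambda/2)$, depending only on $c$, such that the following hold for $d$ large and $K=\lfloor\delta d\rfloor$.
\begin{itemize}
\item[(i)] $a_0(\tau d)=d^{O(1)}\,p\,e^{c\tau d+dJ(\tau)}$, uniformly for $\tau$ in a bounded subset of $[0,\infty)$.
\item[(ii)] For every $k$, the function $z\,a_k(z)/a_0(z)$ is nondecreasing on $(0,\infty)$.
\item[(iii)] For $k\le K$, on $[c/2,1]$ we have $G_k>0$, $k/2\le(\log G_k)'\le Ck$ and $|(\log G_k)''|\le Ck$. Moreover $|G_k(s)|\le G_k(c)e^{Ck|s-c|}$ for all $s\in\mathbb C$. For fixed $k$, $G_k(c)=c^k+O(1/d)$.
\item[(iv)] For $k\le K$ and $(\lambda-\theta_0)d\le z\le\lambda d$, we have $\int_{-1}^1e^{zs}|G_k(s)|f(s)\dd s\le2a_k(z)$.
\item[(v)] For $k>K$ and the same $z$, we have $a_k'(z)/a_k(z)\ge c+\gamma k/d$.
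\end{itemize}
\end{techlem}
\pf
(i) Bound the integrand of $a_0(\tau d)$ by its maximum, and bound the integral from below by the contribution of $[L'(\tau),L'(\tau)+1/d]$. This gives $a_0(\tau d)=d^{O(1)}e^{dL(\tau)}$. Then use \eqref{sld}.

(iii) The zeros $s_1,\dots,s_k$ of $G_k$ are the eigenvalues of the Jacobi matrix with zero diagonal and squared off-diagonal entries
\[
\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\le\frac jd,\qquad1\le j<k .
\]
They are thus symmetric about $0$, and $|s_l|\le2\sqrt{k/d}\le c/4$ if $\delta\le c^2/64$. All the claims follow from $G_k(s)=\prod_l(s-s_l)/(1-s_l)$. This formula also gives $G_k(c)\ge(c/2)^k$.

(iv) The function $h(s)=\lambda s+\frac12\log(1-s^2)$ is strictly increasing on $(-1,c]$. Since $G_k\ge0$ on $[c/4,1]$, the negative part of $e^{zs}G_kf$ has integral at most $d^Ce^{d(h(c/4)+\theta_0)}$. The interval $[c,c+1/d]$ shows that the positive part has integral at least $d^{-C}(c/2)^{\delta d}e^{d(h(c)-\theta_0)}$. For $\delta$ and $\theta_0$ small, the first quantity is at most a third of the second, which proves (iv). We fix such a $\delta$.

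(ii) and (v) Amos \cite{Amos} proved that, for $\nu\ge0$ and $z>0$,
\[
\frac z{\nu+1+\sqrt{z^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(z)}{I_\nu(z)}\le\frac z{\nu+\sqrt{z^2+\nu^2}} .
\]
We have $a_k'/a_k=k/z+I_{\nu+1}/I_\nu$ with $\nu=k+d/2-1$. Hence
\[
\frac{z\,a_k'(z)}{a_k(z)}\ge\sqrt{z^2+(k+d/2)^2}-\frac d2,\qquad
\frac{z\,a_0'(z)}{a_0(z)}\le\sqrt{z^2+d^2/4}-\frac d2+1 .
\]
Subtracting gives (ii). For $z=\tau d$, the convexity in $k$ of the first bound gives
\[
\frac{a_k'(z)}{a_k(z)}\ge L'(\tau)+\frac{k/d}{\tau\sqrt{1+4\tau^2}} .
\]
For $\lambda-\theta_0\le\tau\le\lambda$ we have $L'(\tau)\ge c-\theta_0$. So (v) holds if we take $2\gamma\le1/(\lambda\sqrt{1+4\lambda^2})$ and decrease $\theta_0$ until $\theta_0\le\gamma\delta$.
\qed

\end{document}
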